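# Polynomial-Time Sampling of Spanning-Tree Clustering Posteriors with Regular Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency theorems for spanning-tree spatial clustering concern the exact posterior, whereas inference is based on the output of a sampler. We give a sampler for the posterior on a square mesh under the uniform spanning-tree prior. For arbitrary data and a bounded number of clusters, it is accurate in total variation after polynomial time whenever the posterior concentrates on partitions with locally linear boundary length and polynomially bounded ratios of maximized to integrated likelihood. It needs no initial partition, and the loss need not be conjugate or of Bregman type. We verify these conditions in the Bregman model for piecewise smooth regions and a continuous design density, provided that no third cluster fits a mixture of two adjacent regions best. The admissible meshes and cluster penalties include those of the existing Bregman consistency theory and extend to a sufficiently large constant number of observations per block. In contrast, for a correctly specified three-region example covered by our guarantee, every birth–death–change sampler started from a certain partition reports four clusters for at least $\exp(c\sqrt n)$ iterations, with high probability. For arbitrary data, sampling is NP-hard if only the total boundary length is controlled.

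*Keywords:* computational complexity, generalized Bayes, loop measure, mixing time, sequential Monte Carlo, spatial contiguity.

## 1 Introduction

Spatial clustering divides a domain into contiguous regions with similar responses. Random spanning trees provide a convenient prior for this purpose, since deleting tree edges always leaves connected clusters (Teixeira et al., 2019; Luo et al., 2021). Huang and Sang (2025) proved that a mesh version of this model recovers the true regions under infill asymptotics. Bhattacharyya and Sang (2026) extended the theory to complex objects by replacing the likelihood with an exponentiated Bregman loss. Related models are developed by Bhattacharyya et al. (2026) and Huang et al. (2026).

These results describe a distribution on exponentially many partitions. In practice it is explored by a Markov chain with birth, death, change and tree-refresh moves. Conjugacy makes each move inexpensive but does not bound the number of moves required, and posterior concentration does not imply rapid mixing (Yang et al., 2016). We know of no polynomial running-time guarantee for sampling these posteriors by any algorithm.

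The closest results concern partitions without data. Uniform forests with a given number of components can be sampled in polynomial time (Anari et al., 2019), as can balanced forests of grids with a fixed number of components (Cannon et al., 2024). Najt et al. (2019) and Charikar et al. (2022) prove hardness or slow mixing on specially constructed graphs. A likelihood attaches a different weight to every label at every block, and these weights interact with both the connectivity constraint and a nonlocal spanning-tree count.

Our main result is an algorithm that allows arbitrary weights of this kind. Its cost is governed by the geometry of the partitions that carry the posterior mass, however many modes the posterior has. We prove that it runs in polynomial time in the Bregman model under smoothness and separation conditions. We also show that the usual sampler can fail on the same posteriors. Because the algorithm uses only loss evaluations and prior draws, it bears on the question of Bhattacharyya and Sang (2026) about tractable inference beyond Bregman geometry.

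The key estimate is that a one-dimensional boundary can be cut recursively so that the spanning-tree count factorizes across each cut up to a polynomial factor. Its proof uses the random walk loop measure (Lawler and Limic, 2010, Chapter 9), and the selection of cuts by averaging follows Arora (1998). Fragments are assembled by divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). The reuse of samples and the second-moment analysis draw on ideas from approximate counting due to Arenas et al. (2021) and Meel and de Colnet (2024).

Section 2 specifies the model and Section 3 the algorithm. Section 4 states the results, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Methodology

**Data structure and general setup.** We observe $(s_i,Y_i)$, $i=1,\ldots,n$, with $s_i\in[0,1]^2$. The square is divided into $K^2$ equal blocks, $K\ge3$, and blocks sharing a side are adjacent. Write $L=n/K^2$. A measurable loss $\ell(y,\mu)\in[0,\infty)$ compares a response with a cluster representative $\mu$, which has prior $\Pi_0$. In the Bregman model, $Y_i$ is represented by $X_i\in\mathbb R^r$ and
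$$\ell(Y_i,\mu)=D_\Phi(X_i,\mu)=\Phi(X_i)-\Phi(\mu)-\langle\nabla\Phi(\mu),X_i-\mu\rangle .$$

### 2.1 Partition prior and generalized posterior

Draw a uniform spanning tree of the mesh graph, draw $k\le k_{\max}\le K^2$ with probability $p_k\propto\lambda^k/k!$, and delete $k-1$ uniformly chosen tree edges. A partition $\pi$ into $k$ connected clusters then has probability
$$\Pi_K(\pi)=p_k\binom{K^2-1}{k-1}^{-1}\frac{T(\pi)}{T_0},$$
where $T_0$ counts all spanning trees and $T(\pi)$ counts those that can be cut to give $\pi$. Let $C_j$ index the observations in cluster $j$. For a learning rate $\tau>0$, put $F_j(\mu)=\exp\{-\tau\sum_{i\in C_j}\ell(Y_i,\mu)\}$. The target is
$$\Pi_n(\pi,d\mu)\propto\Pi_K(\pi)\prod_{j=1}^kF_j(\mu_j)\,\Pi_0(d\mu_j),\tag{1}$$
with normalizing constant $Z$.

### 2.2 Regular partitions

Measure length in block sides. Let $\mathbb V$ be the set of mesh corners interior to the square, and let $\Gamma(\pi)\subset\mathbb V$ consist of the corners whose four blocks are not all in one cluster. We call $\pi$ *$A$-regular* if
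$$|\Gamma(\pi)\cap Q|\le A(s+\log K)\quad\text{for every axis-parallel square }Q\text{ of side }s.\tag{2}$$
The cost of not knowing the representatives is measured by
$$\Lambda(\pi)=\prod_{j=1}^k\frac{\sup_\mu F_j(\mu)}{\int F_j\,d\Pi_0}.$$
Let $\mathcal R(A,\Lambda)$ be the set of $A$-regular partitions with $\Lambda(\pi)\le\Lambda$.

## 3 Posterior Computation

**Weights.** Fix $k$ and $\mu=(\mu_1,\ldots,\mu_k)$. For a block $v$, put $h_v(j)=\tau\sum_{s_i\in v}\ell(Y_i,\mu_j)$. A labeling $\sigma$ of the blocks by $1,\ldots,k$ is *valid* if every label class is nonempty and connected. Set
$$\nu_\mu(\sigma)=T(\sigma)\exp\Big\{-\sum_vh_v(\sigma_v)\Big\}$$
for valid $\sigma$ and zero otherwise, and let $Z_\mu=\sum_\sigma\nu_\mu(\sigma)$. With $c_k=p_k/\{k!\binom{K^2-1}{k-1}T_0\}$, the labeled version of (1) is $c_k\nu_\mu(\sigma)\Pi_0^k(d\mu)/Z$.

Let $\Delta$ be the matrix on $\mathbb V$ with diagonal entries $4$, entries $-1$ between neighbors, and zeros elsewhere. Let $g(S)$ be its principal minor on $\mathbb V\setminus S$. For disjoint $S,S'$, define
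$$I(S,S')=\log\frac{g(S)g(S')}{g(S\cup S')g(\varnothing)}.$$

A *piece* $x$ is a rectangle $R$ of blocks together with a labeling of $R$. Let $R^\circ$ be the corners interior to $R$, and $\Gamma(x)$ those at which the four labels are not all equal. Define
$$w(x)=g\{\Gamma(x)\}\exp\Big\{-\sum_{v\in R}h_v(x_v)\Big\},\qquad I(x)=I\{\Gamma(x),\mathbb V\setminus R^\circ\}.$$

**Splitting rule.** Let $N_h(S)$ count the half-open dyadic squares of side $h$ that meet $S$. If the longer side of $R$ has length $s\ge2$, consider the $s-1$ mesh lines $H$ that divide this side. Split $x$ into two children along the line minimizing
$$|\Gamma(x)\cap H|\log K+\sum_{h=1,2,4,\ldots;\ h\le K}N_h\big(\{z\in\Gamma(x):\operatorname{dist}(z,H)\le2h\}\big).\tag{3}$$
Ties are broken by a fixed rule. Repeated splitting gives the *decomposition* of $x$, which has fewer than $2K^2$ pieces, including $x$ itself.

**States and light pieces.** A side of $R$ is *exposed* if it is not on the boundary of the square. The blocks of $R$ along such sides are also called exposed. The *state* of $x$ records:

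- the rectangle and the labels of its exposed blocks;
- which exposed blocks belong to the same single-label connected component in $R$;
- for each label, whether it has zero, one or several components without exposed blocks.

Given $\beta$, a piece is *light* if $I(x)\le\beta\log K$ and, in addition, either its longer side is at most $\log K$ or the label changes at most $\beta$ times along each exposed side. Let $\Omega_q$ be the set of pieces with state $q$ whose decompositions contain only light pieces.

**The algorithm.** Given $A,\Lambda\ge1$ and $\varepsilon\in(0,1)$, take
$$\beta=C_0(A+k_{\max}),\qquad M=\lceil24\Lambda/\varepsilon^2\rceil,\qquad N=\lceil K^{C_0\beta}M/\varepsilon\rceil,$$
where $C_0$ is a large absolute constant. For each $k\le k_{\max}$, perform $M$ independent runs. A run draws $\mu\sim\Pi_0^k$ and processes all rectangles in order of increasing area, as follows.

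1. For a single block, set $\tilde u(x)=1$ for each label. For a larger light piece with children $x_1,x_2$, set $\tilde u(x)=u(x_1)u(x_2)$. Otherwise set $\tilde u(x)=0$. The nonzero values are found by trying every dividing line and every pair of stored pieces on its two sides, keeping a pair only if (3) selects that line.
2. For each state $q$ with $\tilde Z_q=\sum_{x\in\Omega_q}w(x)\tilde u(x)>0$, draw $N$ independent pieces with probabilities $w(x)\tilde u(x)/\tilde Z_q$. A piece drawn $m$ times is stored with $u(x)=m\tilde Z_q/\{Nw(x)\}$. All other pieces have $u(x)=0$.

Finally, give each stored labeling $\sigma$ of the whole square, paired with the $\mu$ of its run, the weight $c_k\nu_\mu(\sigma)u(\sigma)/M$. Let $\hat Z$ be the sum of these weights over all runs. Return one pair with probability proportional to its weight, or an arbitrary pair if $\hat Z=0$.

## 4 Computational Theory

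**Arbitrary data.** We count real arithmetic operations, elementary function and loss evaluations, and uniform or prior draws at unit cost.

**Theorem 1 (Sampling regular posteriors).** *For any data and any loss, the algorithm uses at most*
$$nK^{C(A+k_{\max})}\Lambda^3\varepsilon^{-8}$$
*operations, where $C$ is absolute. Let $\delta=\Pi_n\{\pi\notin\mathcal R(A,\Lambda)\}$. The law of the output is within total variation distance $\varepsilon+3\delta$ of $\Pi_n$, and $E|\hat Z/Z-1|\le2\varepsilon+6\delta$.*

Condition (2) cannot be replaced by a bound on total boundary length.

**Proposition 1 (Hardness without local regularity).** *Fix $\kappa\in(0,1]$. Consider posteriors (1) with $k_{\max}=2$, squared loss and a two-point prior $\Pi_0$, which give probability at least $0.99$ to partitions with $|\Gamma(\pi)|\le K^\kappa$ and $\Lambda(\pi)\le4$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm samples all of them to total variation error $1/2$ in time polynomial in $n$ and $K$.*

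**Theoretical framework and assumptions.** We now consider the Bregman model. The true regions $D_1,\ldots,D_{k_0}$, their distinct centers $\mu_{1,0},\ldots,\mu_{k_0,0}$, and the quantities $r$, $\tau$ and $k_{\max}\ge k_0$ are fixed. Let $\mathcal B_0$ be the boundary between regions, and write $\mu_0(s)=\mu_{j,0}$ on $D_j$.

**Assumption 1 (Design and regions).** The locations are independent with a common density bounded away from zero and infinity. Each region has positive area, and $\mathcal B_0$ can be covered by $O(1/t)$ balls of radius $t$ as $t\to0$. For some $c>0$, any $s,s'\in D_j$ are joined in $D_j$ by a path whose distance from $\mathcal B_0$ is at least $\min\{\operatorname{dist}(s,\mathcal B_0),\operatorname{dist}(s',\mathcal B_0),c\}$.

**Assumption 2 (Responses and representative prior).**

1. The generator $\Phi$ is convex, finite at the $X_i$, and $C^2$ on the open convex parameter space $\mathcal U$. The prior $\Pi_0$ has a positive continuous density on $\mathcal U$.
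2. A compact convex set $\mathcal K\subset\mathcal U$ contains the centers in its interior, and $\nabla^2\Phi$ is positive definite on $\mathcal K$. For each $t>0$, $\inf\{D_\Phi(u,\mu):u\in\mathcal K,\|\mu-u\|\ge t\}>0$.
3. Given the locations, the errors $e_i=X_i-\mu_0(s_i)$ are independent, with moment-generating functions at most $e^{C\|t\|^2}$ for $\|t\|\le c$.
4. Either $L/\log n\to\infty$, or the conditional expectations of $\exp[cD_\Phi\{X_i,\mu_0(s_i)\}]$ are uniformly bounded for some $c>0$.

**Assumption 3 (Mesh and penalty).** We have $K\to\infty$ and, for a sufficiently large constant $C_1$,
$$C_1(K^2+n/K)\le\log(1/\lambda)\le n/C_1 .$$

Assumptions 1–3 follow from those of Bhattacharyya and Sang (2026), who take
$$L\asymp\log^{1+\alpha_b}n,\qquad\log(1/\lambda)\asymp n\log^{-\alpha_p}n,\qquad0<\alpha_p<\alpha_b.\tag{4}$$
They also allow $L$ to be a large constant. The next assumption is additional.

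**Assumption 4 (Boundary geometry).**

1. The design density is continuous.
2. The union of $\mathcal B_0$ and the boundary of the square consists of finitely many simple regular $C^1$ arcs. These meet only at their endpoints, called vertices, and at positive angles. The two sides of an interior arc belong to different regions, as do the sectors of the square at each vertex.
3. If $D_j$ and $D_l$ share an arc, then every $u$ on the segment $[\mu_{j,0},\mu_{l,0}]$ and every $m\notin\{j,l\}$ satisfy
$$D_\Phi(u,\mu_{m,0})>\min\{D_\Phi(u,\mu_{j,0}),D_\Phi(u,\mu_{l,0})\}.$$

The last condition prevents a third cluster from being the best fit to a mixed boundary block. It is vacuous for two regions and holds for equidistant centers under squared loss.

**Theorem 2 (Polynomial-time inference).** *Fix $a>0$, and suppose Assumptions 1–3 hold, with $C_1$ large enough for the model and for $a$. There is a constant $C$ such that the following statements hold with probability tending to one over the data. In both, take $\Lambda=Cn^{rk_{\max}/2}$ and $\varepsilon=n^{-a}/2$.*

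*(a) Under Assumption 4, the algorithm with $A=C$ samples $\Pi_n$ to total variation error $n^{-a}$ in $n^{O(1)}$ operations.*

*(b) Without Assumption 4, the algorithm with $A=C\sqrt K$ achieves the same error in $\exp\{O(n^{1/4}\log n)\}$ operations.*

The target here is the full joint posterior of the number of clusters, the partition and the representatives. Contraction and coverage properties of that posterior therefore pass to the output.

**The birth–death–change sampler.** The usual sampler acts on a tree with deleted edges. A birth deletes an edge, a death restores one, a change does one of each, and a refresh replaces the tree while keeping the partition.

**Theorem 3 (Exponential trapping).** *There is a model with three polygonal regions, uniform design and unit-variance Gaussian responses that satisfies Assumptions 1, 2 and 4 and has the following property. Fit it with the correct likelihood, a standard normal prior, any fixed $k_{\max}\ge4$, and tuning (4), with $K$ a multiple of a certain fixed integer.*

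*There are $c>0$ and a data-independent partition $\pi_1$ such that the following holds with probability tending to one over the data. Start any posterior-invariant chain made of these four moves at $\pi_1$, with a uniformly drawn compatible tree. With probability at least $1-e^{-cn/K}$, each of its first $e^{cn/K}$ states has four clusters, two of which each contain area at least $c$ of the same true region.*

Here $n/K\asymp(n\log^{1+\alpha_b}n)^{1/2}$. The posterior probability of four clusters tends to zero, and Theorem 2(a) samples this same posterior in polynomial time. The obstruction is topological, so it persists under any choice of proposal probabilities.

## 5 Conclusion

Spanning-tree posteriors with regular boundaries can be sampled in polynomial time under the conditions of Theorem 1, and this includes consistent Bregman posteriors on which the usual sampler has exponential worst-case mixing time. The exponents are large, so our result is a complexity guarantee and not yet a practical procedure. Theorem 3 concerns a particular initial state and does not show that a default initialization reaches the trap. We do not know whether Assumption 4 can be removed from Theorem 2(a), or whether (2) holds at arbitrarily low block occupancy.

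# Supplementary Material

Constants $c,C$ may change between lines. They are absolute in Sections A–C and may depend on the model afterwards.

## A Spanning-tree counts

**Lemma A.1 (Determinant approximation).** *If $\sigma$ is valid with $k$ labels, then $\Gamma(\sigma)$ has at most $k-1$ connected components, and*
$$K^{-Ck}\le T(\sigma)/g\{\Gamma(\sigma)\}\le K^{Ck}.$$

*Proof.* Draw the block sides that separate different labels. Together with the boundary of the square, they form a plane graph with $k$ bounded faces. Group these sides into components, joining them at interior corners. No interior corner has degree one, so each component adds at least one independent cycle to the boundary of the square. There are therefore at most $k-1$ components.

Delete from the mesh graph all edges between different labels. The count $T(\sigma)$ is the number of maximal spanning forests of the remaining graph times the number of ways to join the clusters by $k-1$ edges. The second factor lies in $[1,(2K^2)^k]$.

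By planar duality, the first factor counts spanning trees of the dual of the remaining graph. The dual vertices are $\mathbb V\setminus\Gamma(\sigma)$ and at most $k$ other faces. Identifying those other faces gives a graph with $g\{\Gamma(\sigma)\}$ spanning trees, by the matrix-tree theorem. Each identification of two vertices multiplies the count by their effective resistance, which lies in $[(2K^2)^{-1},2K^2]$. ∎

**Lemma A.2 (Local changes).** *If valid labelings $\sigma,\sigma'$ with $k$ labels differ on $m$ blocks, then $T(\sigma)\le K^{Ck}256^mT(\sigma')$. Also, $T(\sigma)/T_0\ge K^{-Ck}4^{-|\Gamma(\sigma)|}$.*

*Proof.* For $z\notin S$, the ratio $g(S\cup\{z\})/g(S)$ is the effective resistance from $z$ to $S$ and the outer boundary. It lies in $[1/4,K]$ and is at most one if $z$ has a neighbor in $S$.

Write $\Gamma,\Gamma'$ for the two corner sets. Add the points of $\Gamma$ to $\Gamma'$ in a connected order within each component. This gives the second inequality in
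$$g(\Gamma)\le4^{|\Gamma'\setminus\Gamma|}g(\Gamma\cup\Gamma')\le4^{4m}K^kg(\Gamma').$$
Similarly, $g(\Gamma)\ge4^{-|\Gamma|}g(\varnothing)$, and $g(\varnothing)=T_0$. Apply Lemma A.1. ∎

Give each rooted closed nearest-neighbor walk of length $j\ge1$ the mass $4^{-j}/j$, and call such a walk a loop. Expanding the logarithm of the determinant in traces gives
$$\log g(S)=|\mathbb V\setminus S|\log4-\text{mass of loops in }\mathbb V\setminus S.$$
By inclusion–exclusion,
$$I(S,S')=\text{mass of loops in }\mathbb V\text{ that meet both }S\text{ and }S'.\tag{5}$$
In particular, $I$ is nonnegative and increasing in each argument.

**Lemma A.3 (Loops at one scale).** *The loops of sup-norm diameter in $[h,2h)$ that meet a given square of side $h\ge1$ have mass at most $C$.*

*Proof.* There are $O(h^2)$ possible roots. The sum and difference of the coordinates of a planar simple random walk are independent simple random walks. If the diameter is at least $h$, one of them moves at least $h/2$ from its starting point. By reflection and the binomial local bound, the probability of this event together with a return at time $j$ is at most $Cj^{-1}e^{-ch^2/j}$. The mass is therefore at most $Ch^2\sum_jj^{-2}e^{-ch^2/j}\le C$. ∎

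## B Proof of Theorem 1

### B.1 Decomposition and exchange

**Lemma B.1 (Light decompositions).** *Every piece in the decomposition of a valid $A$-regular labeling $\sigma$ is light. The total number of states of light pieces is at most $K^{C\beta}$.*

*Proof.* Consider a piece $x$ with longer side $s>\log K$, and a dyadic $h\le s$. At most $4k$ dyadic $h$-squares meet components of $\Gamma(\sigma)$ with fewer than $h$ points. Every other such square that meets $\Gamma(x)$ has at least $h$ points of $\Gamma(\sigma)$ within distance $h$. These neighborhoods have bounded overlap and lie in a square of side $5s$. Hence (2) gives
$$N_h\{\Gamma(x)\}\le C(k+As/h).$$

Each $h$-square contributes to (3) for $O(h)$ lines, so the term of scale $h$ has average at most $C(A+k)$ over the lines. Terms with $h>s$ are bounded, and $|\Gamma(x)\cap H|$ has average at most $CA$. The selected line therefore has cost at most $C(A+k)\log K$.

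Each exposed side of $x$ lies on the selected line $H$ of an ancestor $y$, to which this bound applies. A label change along that side gives a point of $\Gamma(y)\cap H$, so there are at most $C(A+k)$ changes.

A loop counted by $I(x)$ meets $\Gamma(x)$ and an exposed side. If its diameter lies in $[h,2h)$, it meets a point of $\Gamma(y)$ within $2h$ of the corresponding line $H$. Lemma A.3 and (3), summed over the four sides, give $I(x)\le C(A+k)\log K$.

If $s\le\log K$, then $O(1+s/h)$ squares of side $h$ cover the perimeter. Lemma A.3 then gives $I(x)\le C\log K$ directly. This proves lightness when $C_0$ is large.

To count states, note that there are at most $K^4$ rectangles and $3^k$ records of unexposed components. For a large rectangle, the exposed blocks form at most $4\beta+4$ constant runs, each specified by a position, a label and a component index. This gives $K^{C\beta}$ possibilities. A small rectangle has $m\le4\log K$ exposed blocks. By planarity their connectivity pattern is a noncrossing partition, so there are at most $(4k)^m\le K^{C\beta}$ possibilities. ∎

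Write $q(x)$ for the state of $x$, and put $Z_q=\sum_{x\in\Omega_q}w(x)$.

**Lemma B.2 (Exchange inequality).** *There is $\Theta\le K^{C\beta}$ such that every family $\mathcal A$ of pieces $x\in\Omega_{q(x)}$ on disjoint rectangles satisfies*
$$\nu_\mu\{\sigma:\sigma\text{ extends every }x\in\mathcal A\}\prod_{x\in\mathcal A}\frac{Z_{q(x)}}{w(x)}\le\Theta^{|\mathcal A|}Z_\mu.$$

*Proof.* Let a valid $\sigma$ extend $x$. Replace $x$ by any $y\in\Omega_{q(x)}$, obtaining $\sigma'$. The state and the labels outside $R$ determine whether each label has exactly one component, so $\sigma'$ is valid. They also determine $S=\Gamma(\sigma)\setminus R^\circ$, which is therefore unchanged. We have
$$g\{\Gamma(\sigma)\}=g\{\Gamma(x)\}\frac{g(S)}{g(\varnothing)}e^{-I\{\Gamma(x),S\}},$$
and (5) gives $0\le I\{\Gamma(x),S\}\le I(x)\le\beta\log K$. The same holds for $y$. By Lemma A.1,
$$\nu_\mu(\sigma)\,w(y)/w(x)\le\Theta\,\nu_\mu(\sigma').$$
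Apply this successively to the members of $\mathcal A$, and sum over $\sigma$ and all replacements. Each resulting labeling arises at most once. ∎

### B.2 A second-moment bound

Fix $\mu$ and $B\ge1$. For the analysis, define a *modified run* that omits resampling at state $q$, setting $u=\tilde u$ there, whenever $\tilde Z_q>BZ_q$.

In either kind of run, resampling is conditionally unbiased, and disjoint rectangles use independent randomness. Induction therefore gives
$$E\tilde u(x)=Eu(x)=1\qquad(x\in\Omega_q),\tag{6}$$
while $u$ vanishes on all other pieces. By Markov's inequality, the two runs can be coupled to agree except with probability $K^{C\beta}/B$.

**Lemma B.3.** *Let $\mathcal G$ be a set of valid $A$-regular labelings, and let $Y=\sum_{\sigma\in\mathcal G}\nu_\mu(\sigma)u(\sigma)$ in a modified run. If $N\ge2K^2B\Theta$, then*
$$EY=\nu_\mu(\mathcal G),\qquad EY^2\le e\,\nu_\mu(\mathcal G)Z_\mu.$$

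*Proof.* The mean follows from (6) and Lemma B.1. Put $b(x)=BZ_{q(x)}/\{Nw(x)\}$. For pieces $x,x'$ on the same rectangle, multinomial moments give
$$E\{u(x)u(x')\mid\text{earlier rectangles}\}\le\tilde u(x)\tilde u(x')+\mathbf 1\{x=x'\}\,b(x)\tilde u(x).\tag{7}$$

Start from $u(\sigma)u(\sigma')$ and take conditional expectations in reverse order of processing. In each resulting product, a rectangle occurs at most twice, once from each decomposition. A single occurrence is replaced by its children, and a double occurrence is treated by (7).

The second term of (7) contributes $b(x)$ and leaves just one copy of the children of $x$. All other factors concern rectangles disjoint from that of $x$, so no second term can later arise inside $x$. Consequently,
$$E\{u(\sigma)u(\sigma')\}\le\sum_{\mathcal A}\prod_{x\in\mathcal A}b(x),$$
where $\mathcal A$ ranges over the families of disjoint pieces common to both decompositions, including the empty family.

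Multiply by $\nu_\mu(\sigma)\nu_\mu(\sigma')$. For fixed $\sigma$ and $\mathcal A$, sum over $\sigma'$ using Lemma B.2. Since a decomposition has fewer than $2K^2$ pieces,
$$EY^2\le\nu_\mu(\mathcal G)Z_\mu(1+B\Theta/N)^{2K^2}\le e\,\nu_\mu(\mathcal G)Z_\mu.\qquad∎$$

### B.3 Completion of the proof

Let $f(k,\mu)=c_kZ_\mu/Z$ be the posterior density of $(k,\mu)$ relative to the measures $\Pi_0^k$. Write $f=f_1+f_2$, where $f_1$ is the contribution of $\mathcal R(A,\Lambda)$. Given a partition, the density of $\mu$ is at most $\Lambda(\pi)$. Hence $f_1\le\Lambda$, while $f_2$ has total integral $\delta$.

On $\{f>2\Lambda\}$ we have $f\le2f_2$. Thus the event $\mathcal G$ that $\sigma$ is $A$-regular and $f(k,\mu)\le2\Lambda$ has posterior probability at least $1-3\delta$.

Take $B=2k_{\max}MK^{C\beta}/\varepsilon$, so that all runs agree with their modifications except with probability $\varepsilon/2$. For large $C_0$, we have $N\ge2K^2B\Theta$. Let $\bar Y$ be the total final weight that the modified runs assign to $\mathcal G$. Independence and Lemma B.3 give
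$$E\bar Y\ge(1-3\delta)Z,\qquad\operatorname{Var}\bar Y\le2e\Lambda Z^2/M\le\varepsilon^2Z^2/4.$$
When the runs agree, $\hat Z\ge\bar Y$. Therefore
$$E(1-\hat Z/Z)_+\le\varepsilon+3\delta.\tag{8}$$

For any measurable set $\mathcal S$ of outputs, let $\hat Z(\mathcal S)$ be its final weight. By (6), $E\hat Z(\mathcal S)\le Z\,\Pi_n(\mathcal S)$. Given the runs, the output lies in $\mathcal S$ with probability at most
$$\hat Z(\mathcal S)/Z+(1-\hat Z/Z)_+,$$
also when $\hat Z=0$. Taking expectations and using (8) proves the total variation bound. Since $E\hat Z\le Z$, (8) also bounds $E|\hat Z/Z-1|$ as claimed.

A run makes $nk$ loss evaluations and stores at most $K^{C\beta}N$ pieces. Each candidate pair requires polynomially many operations in $K$ to compute components, costs and determinants. Multiplying by $k_{\max}M$ gives the stated cost. ∎

## C Proof of Proposition 1

It is NP-complete to decide whether given terminals in $\{0,\ldots,m\}^2$ can be joined by a rectilinear tree of at most a given length, even when $m$ is polynomial in the number of terminals (Garey and Johnson, 1977). An optimal tree can be taken on the horizontal and vertical lines through the terminals.

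Multiply the coordinates by three, and identify the terminals with blocks near the center of a mesh. Choose $K$ polynomial in $m$ with $K^\kappa\ge4(3m+1)^2$. The blocks of a scaled optimal tree have connected complement, because that tree lies on lines spaced three apart.

Put $J$ observations equal to $0$ in each nonterminal block and $JK^2$ observations equal to $1$ in each terminal block. Take $\ell(y,\mu)=(y-\mu)^2$, $\tau=\lambda=1$, and $\Pi_0$ uniform on $\{0,1\}$. Then $\Lambda(\pi)\le4$.

Since $k\le2$, the set $S$ of blocks with representative $1$ is connected or empty. The total loss is
$$J\,\#\{\text{nonterminals in }S\}+JK^2\,\#\{\text{terminals outside }S\}.$$
Every minimizer is therefore a smallest connected set containing the terminals, and has $|\Gamma|\le4|S|\le K^\kappa$. Every other state has loss larger by at least $J$. Each supported state has prior probability at least $e^{-CK^2}$, so taking $J$ to be a large multiple of $K^2$ gives the minimizers posterior probability at least $0.99$.

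A sampler with error $1/2$ would thus find an optimal tree with probability at least $0.49$. The length and connectivity of its output can be checked, which would give $\mathrm{NP}=\mathrm{RP}$. ∎

## D Proof of Theorem 2

Lengths are measured in block sides, and the position of a block is its center. Assumption 3 implies $L\ge C_1^2$. Subtracting a term free of $\mu$, we may replace the loss by
$$\ell_i(\mu)=D_\Phi\{\mu_0(s_i),\mu\}-\langle\nabla\Phi(\mu)-\nabla\Phi\{\mu_0(s_i)\},e_i\rangle.\tag{9}$$

Call a block *deep* if it is at distance at least $3$ from $\mathcal B_0$. By Assumption 1, only $O(K)$ blocks are not deep, and the deep blocks of $D_j$ lie in one connected set of blocks contained in $D_j$. Label these sets correctly. Then repeatedly give an unlabeled block the label of a labeled neighbor. This produces a valid labeling $\sigma^0$ that is correct on all deep blocks.

### D.1 Concentration of the representatives

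The following argument adapts the comparison with an approximating partition used by Huang and Sang (2025) and Bhattacharyya and Sang (2026).

**Lemma D.1.** *Fix $\eta>0$ and take $C_1$ large. With probability tending to one, the following event has posterior probability at least $1-Ce^{-\sqrt n}$. There are $k_0$ clusters, $\Lambda(\pi)\le Cn^{rk_0/2}$, and after renumbering, cluster $j$ meets $D_j$ and $\|\mu_j-\mu_{j,0}\|\le\eta$ for all $j$.*

*Proof.* Put $b_n=K^2+n/K\ge n^{2/3}$. For a union $S$ of blocks, let $n_S$ and $n_{Sj}$ count the observations in $S$ and $S\cap D_j$. Chernoff's inequality and a union bound over the $2^{K^2}$ choices of $S$ show that, with probability tending to one,
$$\Big\|\sum_{s_i\in S\cap D_j}e_i\Big\|\le C\big(\sqrt{n_{Sj}b_n}+b_n\big)\quad\text{for all }S,j.\tag{10}$$
Write $Q_S(u)=\sum_{s_i\in S}\|u-\mu_0(s_i)\|^2$. By (9), (10) and the Hessian bounds on $\mathcal K$,
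$$cQ_S(u)-Cb_n\le\sum_{s_i\in S}\ell_i(u)\le CQ_S(u)+Cb_n\qquad(u\in\mathcal K).\tag{11}$$

If the centroid $\bar X_S$ lies in $\mathcal K$, it minimizes the cluster loss. Otherwise (10) forces $n_S\le Cb_n$. Under the moment alternative in Assumption 2(4), another union bound then gives, for every $\mu$,
$$\sum_{s_i\in S}\ell_i(\mu)\ge-\sum_{s_i\in S}D_\Phi\{X_i,\mu_0(s_i)\}\ge-Cb_n.$$
If instead $L/\log n\to\infty$, all block centroids lie in $\mathcal K$ with probability tending to one, and this case does not occur.

The total loss is thus at least $cQ(\pi)-Cb_n$, where $Q(\pi)$ sums $Q_S(\bar X_S)$ over clusters with centroid in $\mathcal K$.

The partition $\sigma^0$ has prior probability at least $\lambda^{k_0-1}e^{-CK^2}$. With probability tending to one, it misclassifies $O(n/K)$ observations. Integrating over representatives within $n^{-1/2}$ of the truth and using (11) gives $Z\ge\lambda^{k_0-1}e^{-Cb_n}$. Hence, for fixed $\eta'>0$,
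$$\Pi_n(k>k_0)\le\lambda e^{Cb_n},\qquad\Pi_n\{Q(\pi)>\eta'n\}\le\lambda^{1-k_0}e^{Cb_n-c\eta'n}.$$
Both bounds are at most $e^{-b_n}$ when $C_1$ is large.

Outside these events, each true region shares at least $cn$ observations with some cluster. That cluster's centroid lies in $\mathcal K$ and within $C\sqrt{\eta'}$ of the true center. For small $\eta'$, these clusters are distinct, so $k=k_0$, and their centroids are within $\eta/2$ of the centers.

Finally, $F_j(\mu)/\sup F_j=\exp\{-\tau|C_j|D_\Phi(\bar X_{C_j},\mu)\}$. Its integral is at least $cn^{-r/2}$, by restriction to a ball of radius $n^{-1/2}$. Outside the ball of radius $\eta/2$, it is at most $e^{-c_\eta n}$. These two bounds prove the remaining claims. ∎

### D.2 Boundary geometry

Suppose Assumption 4 holds. Let $\bar h_v(j)$ be the expectation of $h_v(j)$ at $\mu_j=\mu_{j,0}$. Up to a term free of $j$, it equals $\tau nP(v)D_\Phi(u_v,\mu_{j,0})$, where $P(v)$ is the design probability of $v$ and $u_v$ is the design average of $\mu_0$ on $v$.

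Call $j$ *allowed* at $v$ if $\bar h_v(j)\le\min_l\bar h_v(l)+\gamma L$. For small fixed $\gamma$, a block inside one region allows only its true label. By Assumption 4(3), a block shared by two adjacent regions allows no third label.

Call the blocks within a large fixed distance $w_0$ of a vertex *exceptional*, and the others *ordinary*. There are $O(1)$ exceptional blocks.

**Lemma D.2.** *For suitable $\gamma,w_0$ and large $K$, let $j$ be allowed at an ordinary block $v$. A straight path of at most ten steps leads from $v$ to a deep block of $D_j$, and every block after $v$ allows only $j$.*

*Proof.* If $v$ is deep, take no steps. Otherwise, positivity of the angles ensures that only one arc passes within distance $20$ of $v$, once $w_0$ is large. Let it separate $D_j$ from $D_l$. Uniformly in $v$, this part of the arc tends to a straight line and the design density tends to a constant as $K\to\infty$.

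The difference $D_\Phi(u_v,\mu_{l,0})-D_\Phi(u_v,\mu_{j,0})$ is an increasing affine function of the fraction $p$ of $v$ in $D_j$. It vanishes at some $p^*\in(0,1)$. Since $j$ is allowed, $p\ge p^*-C\gamma$.

Step in a coordinate direction whose inner product with the unit normal into $D_j$ is at least $1/\sqrt2$. The fraction of a square in a half-plane increases strictly under this translation while it lies in $(0,1)$. By compactness over lines, all subsequent fractions exceed $p^*+c$, with $c$ independent of small $\gamma$. These blocks allow only $j$, and the tenth is deep. ∎

Fix a set of $O(K)$ *sites* consisting of the vertices and a $1$-net of $\mathcal B_0$. Take $c_0$ small and then $w_1$ large. A circle of integer radius $\rho\ge w_1$ about a site is *admissible* in either of two cases:

- the site is a vertex and $\rho\le c_0K$;
- the site is at distance $d$ from the vertices and $\rho\le c_0d$.

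Its *collar* is the set of blocks within distance $20$ of the circle. All of these blocks are ordinary.

For a valid $\sigma$, a *defect* is an ordinary block whose label is not allowed. A collar is *clean* if it has no defects.

Define a corrected labeling $\sigma^*$ as follows. Keep the allowed labels of ordinary blocks, and give each defect a label minimizing $\bar h_v$. Among the blocks that allow only $j$, take the component containing the deep blocks of $D_j$, and give all of it label $j$. By Lemma D.2, each class is connected so far. Extend to the remaining exceptional blocks by copying neighbors. The result is valid.

**Lemma D.3 (Local correction).** *Suppose $\sigma$ has at most $K$ defects and an admissible circle has a clean collar. The labeling equal to $\sigma^*$ inside the circle and to $\sigma$ outside is valid.*

*Proof.* In the concentric disc of radius $2\rho$, the arcs issue from the center with almost constant tangents. They bound sectors belonging to distinct regions.

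By Lemma D.2, each block with label $j$ within distance $1$ of the circle connects, through label $j$ in the collar, to a deep block of the sector $D_j$. From there, move along a concentric circle to the bisector of the sector, and then along the bisector. The arcs are almost radial, so this route stays at distance at least $2$ from $\mathcal B_0$. Hence all blocks with label $j$ within distance $1$ of the circle are connected through label $j$ in the collar, where $\sigma=\sigma^*$.

Let $O$ be the set of blocks at distance at least $\rho-1$ from the center. Since $c_0$ is small and there are at most $K$ defects, each class of $\sigma$ and of $\sigma^*$ meets $O$. Two blocks of $O$ with the same label are joined by a $\sigma$-path, and its excursions from $O$ can be rerouted through the collar. Every other block is joined to $O$ by an initial portion of a $\sigma^*$-path. ∎

### D.3 Counting defects

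A *window* is either the disc inside an admissible circle or the whole square. For the whole square, put $\rho=K$ and regard its collar as clean.

**Lemma D.4.** *Choose $\eta$ small and then $C_1$ large. With probability tending to one, the following holds with posterior probability at least $1-n^{-a-1}$. Every window with a clean collar contains at most $\theta\rho+C\log K$ defects, where $\theta=C/L$ and $C$ does not depend on $C_1$.*

*Proof.* We use a Peierls argument. By Lemma D.1, it suffices to condition on representatives within $\eta$ of the truth and to consider labelings whose class $j$ meets $D_j$.

*Possible defect sets.* Let $\mathcal N$ be the set of blocks that are exceptional or not deep. A ball of radius $t\ge1$ contains $O(t)$ of them. Every connected component of defects meets or neighbors $\mathcal N$. Indeed, a path with label $j$ from a deep block of another region to $D_j$ consists of defects until it reaches $\mathcal N$.

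Such a component cannot cross a clean collar. Exploring from $\mathcal N$ therefore shows that a window with a clean collar has at most $e^{C(m+\rho)}$ possible sets of $m$ defects. Let $S$ denote such a set together with the exceptional blocks in the window.

*Noise.* Put
$$\xi_v=\sum_j\Big(|n_{vj}-En_{vj}|+\Big\|\sum_{s_i\in v\cap D_j}e_i\Big\|\Big).$$
By (9), $|h_v(j)-\bar h_v(j)|\le C(\eta L+\xi_v)$, uniformly over the representatives under consideration. For fixed $S$ and small $\eta$,
$$E\exp\Big(\eta\sum_{v\in S}\xi_v\Big)\le\exp\{C|S|(1+\eta^2L)\}.$$
To see this, bound norms by sums of absolute coordinates and sum over the $2^{C|S|}$ sign choices. For each choice, apply Assumption 2(3), followed by the inequality $E\exp\{\sum_i\phi(s_i)\}\le\exp\{nE(e^{\phi(s_1)}-1)\}$.

A union bound now shows that, with probability tending to one, all windows and all their possible sets $S$ satisfy
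$$\sum_{v\in S}\max_j|h_v(j)-\bar h_v(j)|\le C\eta L|S|+C\eta^{-1}(|S|+\rho+\log n).$$

*Correction.* Let $\sigma'$ equal $\sigma^*$ in the window and $\sigma$ elsewhere. Correcting a defect lowers $\bar h_v$ by at least $\gamma L$, and the exceptional blocks cost $O(L)$ in total. Fix $\eta$ small relative to $\gamma$. Whenever $\sigma'$ is valid, Lemma A.2 gives
$$\frac{\nu_\mu(\sigma)}{\nu_\mu(\sigma')}\le\exp\{-\gamma Lm/2+CL+C(m+\rho+\log n)\}.\tag{12}$$

Given $S$ and its original labels, the map $\sigma\mapsto\sigma'$ is injective. Sum (12) over these choices and the $O(K^2)$ windows. For large $L$, this shows that, except with conditional probability $n^{-a-2}$, every window with a clean collar and a valid correction has
$$m\le C\{1+(\rho+\log n)/L\}.$$
We have $(\log n)/L\le4\log K$, by considering separately $K\ge n^{1/4}$ and $K<n^{1/4}$.

The correction of the whole square is always valid, so there are at most $K$ defects in total. Lemma D.3 then makes the correction valid in every other window with a clean collar. ∎

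### D.4 Completion of the proof

*Part (a).* Work on the event of Lemma D.4, with $C_1$ so large that $\theta$ is small. About a given site, the radii $\rho_0,\rho_0+41,\rho_0+82,\ldots$ have disjoint collars. Suppose the first clean one has admissible radius $\rho$. Each earlier collar contains a defect, so
$$(\rho-\rho_0)/41\le\theta\rho+C\log K,\qquad\text{hence}\qquad\rho\le2\rho_0+C\log K.\tag{13}$$

At a vertex, such a circle exists whenever $w_1\le\rho_0\le c_0K/2$, because the whole square has at most $\theta K+C\log K$ defects. It follows that, for every $t$, at most $C\theta t+C\log K$ defects lie within distance $t$ of a vertex. For $t>c_0K/4$, this follows from the bound for the whole square.

Now take a site at distance $d$ from its nearest vertex, and let $\log K\le t\le cK$. Fix a large constant $C_2$. If $d\le C_2t$, a circle about that vertex can be used to enclose the ball of radius $t$ about the site. If $d>C_2t$, fewer than $c_0d/100$ defects lie within $2d$ of the vertex. The search about the site itself, starting at $\lceil t\rceil$, then finds a clean admissible circle.

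In both cases, (13) shows that the ball of radius $t$ is enclosed by a clean circle of radius $O(t)$ and contains $O(t)$ defects. The defect bound extends to $t>cK$ by the bound for the whole square.

Every defect component meets or neighbors $\mathcal N$ and cannot cross a clean collar. All defects therefore lie within $O(\log K)$ of a site. Each corner of $\Gamma(\sigma)$ touches a defect or a block of $\mathcal N$. A square of side $s$ that meets $\Gamma(\sigma)$ is consequently contained in a ball of radius $O(s+\log K)$ about a site, and contains $O(s+\log K)$ points of $\Gamma(\sigma)$.

This proves (2) with constant $A$. Lemma D.1 and Theorem 1 now give (a).

*Part (b).* Repeat the proof of Lemma D.4 for the whole square only. Treat all $O(K)$ non-deep blocks as exceptional, let the defects be the incorrectly labeled deep blocks, and take $\sigma'=\sigma^0$. Assumption 4 is not used, and the term $CL$ in (12) becomes $CKL$.

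It follows that there are $O(K)$ defects, so $|\Gamma|\le CK$, with posterior probability at least $1-n^{-a-1}$. Then
$$|\Gamma\cap Q|\le\min\{CK,(s+1)^2\}\le C\sqrt K\,(s+1).$$
Apply Theorem 1 with $A=C\sqrt K$ and use $K\le\sqrt n$. ∎

## E Proof of Theorem 3

### E.1 The example

Rescale the square to $[0,16]^2$. Let $1/\delta$ be a large integer, and let $K$ be a multiple of $16/\delta$. Construct the regions in three steps.

1. Give the upper half type 1 and the lower half type 2. Exchange the two types inside $[4,12]^2$.
2. Let $S$ and $S'$ be the squares of side $8\delta$ centered at $(4,8)$ and $(12,8)$. Give $S$ type 1 and $S'$ type 2.
3. Give type 3 to all points within sup-norm distance $\delta$ of the polygonal line through
$$(10,10),\quad(10,8+2\delta),\quad(12+2\delta,8+2\delta),\quad(12+2\delta,6),\quad(14,6).$$

The regions $D_1,D_2,D_3$ are connected unions of blocks, and $D_3$ is a strip surrounded by $D_2$ that passes through $S'$. Give them means $-1,0,1$. Take $\Phi(x)=x^2/2$ and $\tau=1$. Assumptions 1, 2 and 4 hold; in particular, $D_1$ and $D_3$ are not adjacent.

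To obtain $\pi_1$, draw a diagonal staircase of blocks from the southwest to the northeast corner of each small square. Relabel the staircase in $S$ as type 2 and that in $S'$ as type 1. Types 1 and 2 remain connected, each now through the other small square, while type 3 is cut in two. Thus $\pi_1$ has four clusters and at most $2\delta K$ incorrectly typed blocks.

### E.2 A topological invariant

Let $U=[9,11]^2$ and $U'=[13,15]\times[5,7]$. Both are at distance at least $1$ from $D_1$, and both contain positive areas of $D_2$ and $D_3$. Let $\alpha_0$ be the segment from $(2,10)$ to $(6,6)$, perturbed slightly to be in general position. Paths of blocks are drawn through their centers.

Let $\mathcal T$ consist of the partitions with four clusters $V_1,\ldots,V_4$, assigned types $1,2,3,3$, such that:

1. fewer than $K/32$ blocks have the wrong type;
2. $V_3$ contains a block of $U\cap D_3$, and $V_4$ contains a block of $U'\cap D_3$;
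3. some path from $U$ to $U'$ that avoids $V_1$ crosses $\alpha_0$ an odd number of times.

We have $\pi_1\in\mathcal T$, using a type 2 path through $S$.

Consider a partition in $\mathcal T$. Each cluster contains a correctly typed block. By connectivity and condition 1, it stays within distance $1/2$ of its true region. Hence $V_1$ contains both endpoints of $\alpha_0$ and misses $U\cup U'$, while $V_3\cup V_4$ misses $\alpha_0$.

Join the endpoints of $\alpha_0$ by a path $\alpha$ in $V_1$. The closed curve formed by $\alpha$ and $\alpha_0$ misses $U\cup U'$, so all paths from $U$ to $U'$ cross it with the same parity. Condition 3 therefore implies:
$$\text{every path from }U\text{ to }U'\text{ avoiding }\alpha\text{ crosses }\alpha_0\text{ an odd number of times.}\tag{14}$$

In particular, $V_3\cup V_4$ contains no path from $U$ to $U'$. These two clusters are not adjacent, $V_4$ misses $U$, and $V_3$ misses $U'$. Each of the four clusters consequently contains at least $c_\delta K^2$ correctly typed blocks. For $V_3$ and $V_4$, these can be found in $U$ and $U'$, respectively.

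For any partition $\pi$, let $W(\pi)$ be the smallest number of incorrectly typed blocks over all assignments of types to its clusters. Let $\partial\mathcal T$ be the set of partitions outside $\mathcal T$ reachable from it in one move.

**Lemma E.1.** *For large $K$, a partition in $\partial\mathcal T$ has five clusters, or four clusters and $W\ge K/32$, or three clusters and $W\ge c_\delta K^2$.*

*Proof.* A birth gives five clusters. A death merges adjacent clusters, which have different types, so it gives $W\ge c_\delta K^2$. The same bound holds for a change that merges two clusters and splits a third.

Any other change recuts the merged tree. It transfers blocks from one cluster to an adjacent cluster, so only one cluster shrinks. Suppose the result has $W<K/32$. We show that it belongs to $\mathcal T$.

The growing and unchanged clusters must keep their types. The shrinking cluster loses fewer than $K/32$ correctly typed blocks, since the recipient has a different type. It therefore keeps its type as well, and conditions 1 and 2 persist.

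Before and after the move, $V_2$ contains a path from $U$ to $U'$. If $V_2$ does not shrink, its old path survives and verifies condition 3 by (14). If $V_2$ shrinks, then $V_1$ does not. The new path in $V_2$ then avoids the old $\alpha$, and (14) again verifies condition 3. ∎

### E.3 The exit probability

Let $\nu(\pi)$ be $\Pi_K(\pi)$ times the integrated likelihood ratio relative to the truth. Let $\mathcal E$ be the event that every block contains between $L/2$ and $2L$ observations and has sample mean within $1/4$ of its true mean. Under (4), its probability tends to one.

Condition on the locations, and consider data generated from a candidate $(\pi,\mu)$. Rounding each $\mu_j$ to the nearest true mean shows that at least $W(\pi)$ blocks have means at least $1/2$ from the truth. Independently, each of these satisfies its requirement in $\mathcal E$ with probability at most $e^{-L/64}$. A change of measure gives
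$$E_0\{\nu(\pi)\mathbf 1_{\mathcal E}\}\le\Pi_K(\pi)e^{-LW(\pi)/64}.$$
By Lemma E.1 and $p_k\le\lambda^{k-1}$,
$$E_0\{\nu(\partial\mathcal T)\mathbf 1_{\mathcal E}\}\le\lambda^4+\lambda^3e^{-KL/2048}+\lambda^2e^{-c_\delta n/64}.$$
Under (4), $KL=o\{\log(1/\lambda)\}$ and $\log(1/\lambda)=o(n)$. Markov's inequality therefore gives, with probability tending to one,
$$\nu(\partial\mathcal T)\le\lambda^3e^{-KL/4096}.$$

In the other direction, Lemma A.2 gives $\Pi_K(\pi_1)\ge\lambda^3e^{-CK}$. On $\mathcal E$, each incorrectly typed block of $\pi_1$ costs at most $6L$ in log likelihood at the true centers. Integrating over representatives within $1/n$ of those centers yields
$$\nu(\pi_1)\ge\lambda^3\exp(-12\delta KL-CK-C\log n).$$
Fix $\delta$ with $12\delta<1/8192$. For large $n$,
$$\Pi_n(\partial\mathcal T)/\Pi_n(\pi_1)\le e^{-KL/8192}.$$

The initial law of the chain is its stationary law conditioned on $\pi_1$. By invariance, its law at every time is at most $1/\Pi_n(\pi_1)$ times the stationary law. Leaving $\mathcal T$ requires a visit to $\partial\mathcal T$, so
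$$\Pr(\text{the chain leaves }\mathcal T\text{ within }t\text{ steps})\le t\,e^{-KL/8192}.$$
Since $KL=n/K$, the theorem follows by taking $c>0$ small. ∎
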